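# When is a kernel function new? A dichotomy for primal-dual interior-point methods, with an application to the exponential-hyperbolic barrier term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when a kernel function (KF) can speed up a feasible primal-dual interior-point method for linear optimization that already has a family of KFs at its disposal. Our KFs have the growth term $(t^2-1)/2$ and a convex nonincreasing barrier term. In each iteration the method may use any nonnegative combination of the directions of the family, any barrier parameters, and any common primal-dual step size that preserves strict feasibility.

If the new KF lies in a certain closed convex hull of the family, each of its runs can be reproduced, to any accuracy, in the same number of iterations. Otherwise, there are problems with $n$ variables, and starting points, on which the family needs $\Omega(\sqrt n)$ iterations to halve the duality gap. The new KF halves it in one step and, with a suitable fixed fraction to the boundary, terminates in $O(\log\frac n\epsilon)$ iterations.

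Two standard exponential KFs fall in the first case, relative to the power KFs. The exponential-hyperbolic KF of Guerdouh, Chikouche and Touil falls in the second, relative to a class containing the logarithmic, power and exponential KFs for all parameter values.

**Keywords.** Linear optimization, interior-point methods, kernel functions, lower bounds.

## 1. Introduction

Kernel-based interior-point methods (IPMs) for linear optimization (LO) originate in the self-regular functions of Peng, Roos and Terlaky [11] and the eligible KFs of Bai, El Ghami and Roos [2]. Many barrier terms have followed, among them the hyperbolic ones of Touil and Chikouche [13]. Guerdouh, Chikouche and Touil [6] studied

$$\psi(t)=\frac{t^2-1}{2}+\sinh^2(1)\left(e^{\coth t-\coth 1}-1\right).\tag{1}$$

They proved an $O(\sqrt n\log^2n\log\frac n\epsilon)$ bound for large updates, and observed that $\psi$ often beats KFs with better bounds. Neither upper bounds nor tests tell whether $\psi$ can do something that a good use of the older KFs cannot.

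The known lower bounds address a different question. Todd and Ye [12] showed that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the duality gap by a constant factor. Mut and Terlaky [10] obtained $n^{1/2-\epsilon}$ for a variant of the predictor-corrector method [9]. They used the redundant Klee-Minty cubes of Deza, Nematollahi and Terlaky [5], from which we borrow the idea of steering the iterates by repetition. Allamigeon et al. [1] proved an exponential bound in the wide neighborhood, with very large data. These results do not compare search directions on a given problem. Karimi, Luo and Tunçel [8] do compare kernel directions with those of algebraically equivalent transformations [4], by asking when they coincide.

Our main contribution, Theorem 4.6, is an exact criterion for KFs of quadratic growth. Relative to any family, finite or infinite, a KF either saves no iteration on any problem, or saves a factor $\Omega(\sqrt n)$ in halving the gap on some problem. The lower bound allows the family to switch and mix its members and to choose barrier parameters and step sizes freely. It assumes no neighborhood of the central path. To our knowledge, no such criterion has been published.

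For $\psi$, the criterion gives two results, both with the practical step size of [6].

- On some problems the algorithm of [6] takes $O(\log\frac n\epsilon)$ iterations, while every strategy built from the five KFs it was compared with needs $\Omega(\sqrt n)$. The reason is that the derivative of its barrier term decays exponentially as $t\to\infty$.
- On other problems the logarithmic KF takes $O(\log\frac n\epsilon)$ iterations, while $\psi$ needs $\Omega(\sqrt n)$, whatever its step sizes and barrier parameters.

The paper is organized as follows. Section 2 describes the methods, and Section 3 collects the properties of KFs that we need. Section 4 constructs the problems and proves the dichotomy. Section 5 applies it to $\psi$, and Section 6 contains some remarks.

Throughout, operations on vectors are componentwise. For a primal variable $x$, we write $s(x)$ for its dual slack and $w(x)=x\,s(x)$ for its *product*.

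## 2. Preliminaries

We consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank. All iterates are strictly feasible.

A *KF* is a function $\varphi\in C^2(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$ whose *force*

$$F_\varphi(t)=t-\varphi'(t)$$

is nonnegative and nonincreasing. Consequently,

$$\varphi(t)\ge\tfrac12(t-1)^2\quad(t>0),\qquad \varphi(t)\le\tfrac12(t^2-1)\quad(t\ge1).\tag{2}$$

For $\mu>0$, put $v=\sqrt{xs/\mu}$ and $\Phi_\varphi(v)=\sum_i\varphi(v_i)$. Dividing the usual equation $d_x+d_s=-\nabla\Phi_\varphi(v)$ by $v$, we write the Newton system as

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=g(x_is_i)-1.\tag{3}$$

Here $g=g_{\varphi,\mu}$, where $g_{\varphi,\mu}(w)=F_\varphi(t)/t$ with $t=\sqrt{w/\mu}$. We call $\Delta x_i/x_i$ and $\Delta s_i/s_i$ the *relative increments*. Since $\Delta x^T\Delta s=0$, a step of size $\alpha$ gives

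$$x_+^Ts_+=x^Ts-\alpha\sum_ix_is_i\bigl(1-g(x_is_i)\bigr).\tag{4}$$

Let $\alpha_{\max}$ be the step to the boundary. The algorithm below, with $\chi=\psi$ and $\beta=0.9$, is the algorithm of [6] with the threshold and step size used in its tests.

> **Algorithm.** Input: a KF $\chi$; $\theta\in(0,1)$; $\beta\in(0,0.9]$; $\epsilon\in(0,1]$; $\mu=1$; a strictly feasible point with $\Phi_\chi(v^0)\le\tau=n$.
>
> **while** $n\mu\ge\epsilon$ **do**
>
> &emsp;$\mu:=(1-\theta)\mu$;
>
> &emsp;**while** $\Phi_\chi(v)>n$ **do** (inner iteration)
>
> &emsp;&emsp;solve (3) with $g=g_{\chi,\mu}$ and take the step $\alpha=\beta\min\{1,\alpha_{\max}\}$.

By (2), $\Phi_\chi(v)\le n$ implies $x^Ts\le6n\mu$. So the final gap is below $6\epsilon$.

**Definition 2.1.** For a nonempty family $\mathcal S$ of KFs, let $\mathcal G(\mathcal S)$ be the convex hull of $\{g_{\varphi,\mu}:\varphi\in\mathcal S,\ \mu>0\}$. An *$\mathcal S$-step* solves (3) for some $g\in\mathcal G(\mathcal S)$ and takes any step $\alpha>0$ that leads to a strictly feasible point. A *$\chi$-step* is such a step with $g=g_{\chi,\mu}$ for some $\mu>0$.

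By linearity, the $\mathcal S$-steps are the steps along nonnegative combinations of directions of $\mathcal S$. Each costs one Newton system. Every $g\in\mathcal G(\mathcal S)$ satisfies

$$g\ge0,\qquad \sqrt w\,g(w)\ \text{is nonincreasing}.\tag{5}$$

**Definition 2.2.** A KF $\chi$ is *redundant over $\mathcal S$* if $g_{\chi,1}$ lies in the closure of $\mathcal G(\mathcal S)$ for the topology of pointwise convergence.

Since $\mathcal G(\mathcal S)$ is invariant under rescaling of $w$, we may replace $g_{\chi,1}$ here by any $g_{\chi,\mu}$.

## 3. Kernel functions and their properties

**Lemma 3.1.** Let $\chi$ be redundant over $\mathcal S$. On any problem, the endpoint of any $k$ $\chi$-steps can be approximated arbitrarily well by $k$ $\mathcal S$-steps from the same point.

*Proof.* We use induction on $k$. Let $U$ be an open set of strictly feasible points containing the endpoint. The last $\chi$-step, with its $\mu$ and $\alpha$ fixed, is a continuous map. It therefore sends a neighborhood $V$ of the previous iterate into $U$.

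By induction, $k-1$ $\mathcal S$-steps reach a point of $V$. At that point the solution of (3) depends continuously on $n$ values of $g$. Choose $g\in\mathcal G(\mathcal S)$ for which these values are close enough to those of $g_{\chi,\mu}$. ∎

The next lemma gives a separating inequality that survives perturbation, however steep the members of $\mathcal S$ are.

**Lemma 3.2.** Let $\chi$ be nonredundant over $\mathcal S$, and let $g_*=g_{\chi,1-\theta}$. There are reals $a_0,\dots,a_r$, positive numbers $\omega_0,\dots,\omega_r$ with $\omega_0=\min\{1,\omega_1/2,\dots,\omega_r/2\}$, and $c_0,\delta_0\in(0,\frac14]$ with the following property. If $g\in\mathcal G(\mathcal S)$ and $|w_i/\omega_i-1|\le\delta_0$ for all $i$, then

$$\sum_{i=0}^ra_ig(w_i)-a_*\ge c_0\bigl(1+g(w_0)\bigr),\qquad\text{where } a_*=\sum_{i=0}^ra_ig_*(\omega_i).\tag{6}$$

*Proof.* There are points $t_1,\dots,t_r$ such that $(g_*(t_i))_i$ lies outside the closure of the convex set $\{(g(t_i))_i:g\in\mathcal G(\mathcal S)\}\subset\mathbb R^r$. Hence, for suitable $a_1,\dots,a_r$,

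$$\sum_{i\ge1}a_ig(t_i)\ge\sum_{i\ge1}a_ig_*(t_i)+3\qquad\text{for all } g\in\mathcal G(\mathcal S).$$

Put $\omega_i=t_i(1-2\delta_0\operatorname{sign}a_i)$. As $g_*$ is continuous, for small $\delta_0$ we have $\sum_{i\ge1}a_i\bigl(g_*(\omega_i)-g_*(t_i)\bigr)\le1$.

Now $w_i\le t_i$ when $a_i>0$, and $w_i\ge t_i$ when $a_i<0$. Thus $a_ig(w_i)\ge a_ig(t_i)$ by (5). Finally, choose $a_0>0$ with $a_0g_*(\omega_0)\le1$, and take $c_0=\min\{\frac14,a_0\}$. ∎

To control a complete run, put $h(\omega)=\omega\,g_{\chi,1}(\omega)=\sqrt\omega\,F_\chi(\sqrt\omega)$. Note that $h(\omega)\ge\sqrt\omega$ for $\omega\le1$.

**Definition 3.3.** An interval $[\omega_-,\omega_+]$ with $0<\omega_-<1<\omega_+$ is *absorbing* if, for some $\kappa\in(0,1)$ and all $\omega\ge\omega_-$,

$$(1-\beta)\omega+\beta h(\omega)\ge\omega_-+\kappa\omega,\qquad h(\omega)\le(1-\kappa)\max\{\omega,\omega_+\}.\tag{7}$$

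We call $\beta\in(0,0.9]$ *stable for $\chi$* if there is an absorbing interval with $\omega_+\le4$ on which $\chi(\sqrt\omega)<1$.

**Lemma 3.4.**

(i) For each KF, every sufficiently small $\beta$ is stable.

(ii) The value $\beta=0.9$ is stable for $\psi$ and for $\psi_c(t)=\frac{t^2-1}2-\log t$.

(iii) If $\beta$ is stable, every compact subset of $(0,\infty)$ lies in an absorbing interval.

*Proof.* (i) Take $\omega_+=2$, and take $\omega_-$ so close to $1$ that $F_\chi(\sqrt{\omega_-})\le1.2$ and $\chi(\sqrt{\omega_-})<1$. Then $h(\omega)\le0.85\max\{\omega,2\}$ for $\omega\ge\omega_-$.

Let $\bar\omega=(1+\omega_-)/2$ and suppose $(1-\beta)\bar\omega>\omega_-$. For small $\kappa$, the first inequality of (7) holds on $[\omega_-,\bar\omega]$ because $h(\omega)>\omega$ there. It holds beyond $\bar\omega$ because $h\ge0$.

(ii) Take $[0.4,3.2]$ and $\kappa=0.01$. Both KFs satisfy $\chi(\sqrt\omega)<0.8$ at the endpoints, hence on the interval. For $\psi_c$ we have $h\equiv1$, and (7) is clear. For $\psi$,

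$$F_\psi(t)=\frac{\sinh^21}{\sinh^2t}\,e^{\coth t-\coth1},\qquad -\frac{tF_\psi'(t)}{F_\psi(t)}=2t\coth t+\frac t{\sinh^2t}>2.\tag{8}$$

So $h$ is decreasing. Direct evaluation gives

$$h(0.4)<3.1,\quad h(2)>0.43,\quad h(3)>0.248,\quad h(4)>0.15,\quad h(5)>0.1.$$

Hence $0.09\,\omega+0.9\,h(\omega)\ge0.4$ on each of $[0.4,2]$, $[2,3]$, $[3,4]$, $[4,5]$ and $[5,\infty)$, and (7) follows.

(iii) Lower $\omega_-$ as needed. On the added compact interval we have $h(\omega)>\omega$, and $h$ is bounded. It remains to decrease $\kappa$ and increase $\omega_+$. ∎

**Lemma 3.5.** Assume (7), and let $\omega\ge\omega_-$, $0\le\alpha\le\beta$ and $|e|\le\kappa/2$. Then $\omega'=\omega+\alpha(h(\omega)-\omega+e\omega)$ satisfies

$$\omega_-\le\omega'\le(1-\alpha\kappa/2)\max\{\omega,\omega_+\}.$$

*Proof.* The number $\omega'$ is affine in $\alpha$, and is at least $\omega_-$ for $\alpha=0$ and for $\alpha=\beta$. The upper bound follows from the second inequality of (7). ∎

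## 4. Analysis of the algorithm

### 4.1. The test problem

Fix $\theta$, a KF $\chi$ that is nonredundant over $\mathcal S$, a stable $\beta$, and the data of Lemma 3.2. Let $I$ be the interval that witnesses stability. Let $I'\supset I$ be an absorbing interval containing every $\omega_i/(1-\theta)$, and let $\kappa$ serve both intervals. Put

$$G=g_{\chi,1}(\min I')\ge1,\qquad \delta_1=\min\Bigl\{\frac1{20},\frac\kappa{4G}\Bigr\},\qquad \Lambda=480+\frac{32G}{\delta_1},\qquad \lambda_0=\frac{90}{101}.$$

We then choose, **in this order**, a large $M$, a small $\delta$, a small $\eta$ and a large $n$. Set

$$\xi_*=\frac{c_0\delta}4,\quad N=\lfloor\eta n\rfloor,\quad L=\lfloor\eta^2\sqrt n\rfloor,\quad H=\Lambda L,\quad W=\Bigl(1-\frac\theta{10}\Bigr)n.$$

The variables and the starting point are as follows.

| Variable | Primal value | Dual slack |
|---|---|---|
| *probes* $x_0,\dots,x_r$, with $N$ copies of each | $1$ | $\omega_i$ |
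| $p$ | $1$ | $\eta^2n$ |
| $q$ | $1$ | $W$ |
| $\bar q$ | $10$ | $W/10$ |
| $z_1,\dots,z_L$ | $1$ | $4$ |
| $u_1$ | $H$ | $H^{-1/2}$ |
| $u_2,\dots,u_L$ | $\Lambda$ | $4/\Lambda$ |
| *padding*, up to $n$ variables in all | $1$ | $1$ |

We take $c=s^0$ and $y^0=0$. Writing $x_i$ for the average of its copies, define

$$P=\sum_{i=0}^ra_i(x_i-p)-a_*(1-p),\qquad Z=\lambda_0(p-1)-(q-1),\qquad \xi=P-MZ.$$

The constraints are

$$q+\bar q=11,\qquad u_1=H-1+z_1-\frac H{\xi_*}\xi,\qquad u_j=\Lambda+z_j-z_{j-1}\quad(2\le j\le L).\tag{9}$$

They have full row rank, the starting point is strictly feasible, and all data are $O(n)$ in absolute value.

The function $\xi$ is nearly stationary along the first direction of $\chi$, whereas $\mathcal S$-steps increase it. Any increase well beyond $\xi_*$ has to travel down the *chain* $z_1,\dots,z_L$, which we show takes one step per link. The term $MZ$ keeps the later iterates of $\chi$ away from this obstacle.

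Write $\zeta_j=s(z_j)$, $\nu_j=s(u_j)$, $\nu_{L+1}=0$ and $f=(H/\xi_*)(\nu_1-H^{-1/2})$. Let $a_p=M\lambda_0+\sum_ia_i-a_*$, and take $M$ so large that $a_p\ge1$. Dual feasibility says that the padding slacks equal $1$ and

$$\begin{gathered}s(x_i)=\omega_i+\frac{a_if}N,\qquad s(p)=\eta^2n-a_pf,\qquad s(q)-s(\bar q)=0.9W+Mf,\\ \zeta_j+\nu_j-\nu_{j+1}\ \text{is constant for each } j.\end{gathered}\tag{10}$$

In particular, the copies of a probe stay equal along any run. From (3), (9) and (10),

$$\frac{\Delta q}q=\frac{s(q)\bigl(g(w(q))-1\bigr)-s(\bar q)\bigl(g(w(\bar q))-1\bigr)-M\Delta f}{s(q)+s(\bar q)\,q/\bar q}.\tag{11}$$

**Lemma 4.1.** Let $1\le J\le L$. Suppose that $z_j\le\zeta_j\le6$ for $j\ge J$, and that $\nu_j\le\frac12$ and $\nu_j/u_j\le\frac12$ for $j>J$. Suppose also that $|g-1|\le R$ at the products of $z_j$ $(j\ge J)$ and of $u_j$ $(j>J)$. Then

$$|\Delta z_j|\le7R+2^{J-j+1}|\Delta\nu_J|\qquad(j\ge J).$$

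*Proof.* Put $k_j=\nu_j/u_j$ for $J<j\le L$, and $k_J=k_{L+1}=0$. Substituting (3) and (9) into $\Delta\zeta_j+\Delta\nu_j-\Delta\nu_{j+1}=0$ gives

$$\frac{\zeta_j}{z_j}\Delta z_j+k_j(\Delta z_j-\Delta z_{j-1})+k_{j+1}(\Delta z_j-\Delta z_{j+1})=b_j,$$

where $|b_j|\le7R$ for $j>J$ and $|b_J|\le7R+|\Delta\nu_J|$.

The matrix of this system is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative. Applied to the vector of claimed bounds, the matrix gives at least $7R+2^{J-j}|\Delta\nu_J|\ge|b_j|$ in row $j$. The result follows. ∎

### 4.2. The lower bound for the family

**Theorem 4.2.** After at most $L-2$ $\mathcal S$-steps from the starting point, the duality gap is at least $1-\delta$ times its initial value.

*Proof.* In this proof the $O$-constants do not depend on $\delta$, $\eta$ or $n$. We assume $\delta\le\frac1{100}$ and $\eta\le\min\{\delta^2,\xi_*/(4\Lambda)\}$.

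Summing the last relation of (10) gives $\nu_1+\sum_j\zeta_j=H^{-1/2}+4L$. Thus every feasible point satisfies

$$|f|\le4\Lambda L^2/\xi_*\le\eta^3n.\tag{12}$$

So the slacks of the probes and of $p$ are always $1+O(\eta)$ times their starting values.

For each step, let $\rho=\alpha\bigl(1+g(w(x_0))\bigr)$, and let $\sigma=\alpha\Delta s(p)/s(p)=O(\eta)$. Let $T=\sum\rho$ and $Q=\sum\sigma^2$, summed over the steps taken so far.

By (4), it suffices to show that $T<\delta$. Suppose not. Stopping earlier and shortening the last step if necessary, we may assume that $T+Q=\delta$ at the end. We show that $z_L$ is then both large and small.

*Step 1: $z_L>\Lambda$.* We show by induction that the probes, $p$, $q$, $\bar q$ and their slacks stay within relative distance $\delta_0/3$ of their starting values.

Suppose this holds at the start of every step so far. Then (6) applies in these steps, and $w(x_0)$ is the smallest product of a probe. By (5), $\alpha|g-1|\le\rho$ at the products of the probes. For large $n$, we also have $\alpha g\le\eta\rho$ at the products of $p$, $q$ and $\bar q$.

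By (10), $|\alpha\Delta f|\le2\eta^2n|\sigma|$. Hence, by (3), (10) and (11), the relative changes of $x_i$, $q$, $\bar q$ and their slacks are $O(\rho+\eta|\sigma|)$. The relative change of $p$ is at most $\rho+|\sigma|$ in absolute value.

If a variable and its slack have relative changes $d_1,d_2\in[-\frac12,\frac12]$, then $\log w$ changes by

$$\alpha(g(w)-1)-D,\qquad\text{where}\quad \tfrac14(d_1^2+d_2^2)\le D\le d_1^2+d_2^2.$$

Summed over the steps, the terms $D$ contribute $O(\delta^2)$ for $x_i$, $q$ and $\bar q$. For $p$ they contribute a number $D_p$ with $Q/4\le D_p=O(\delta)$.

Put $\bar\alpha=\sum\alpha$ and $\Gamma_i=\sum\alpha\,g(w(x_i))$. Both are at most $\delta$. Using (12), we obtain

$$x_i=1+\Gamma_i-\bar\alpha+O(\delta^2),\qquad p=1-\bar\alpha-D_p+O(\delta^2),$$

and both $w(q)/W$ and $w(\bar q)/W$ equal $1-\bar\alpha+O(\delta^2)$.

By (10), $q$ is the unique root in $(0,11)$ of

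$$\frac{w(q)}q-\frac{w(\bar q)}{11-q}=0.9W+Mf.$$

Dividing by $W$ and applying the implicit function theorem at $q=1$ gives $q=1-\lambda_0\bar\alpha+O(\delta^2)$. All relative deviations are thus $O(\delta)$, which closes the induction for small $\delta$.

At the final point, (6) yields

$$\xi=\sum_ia_i\Gamma_i-a_*\bar\alpha+a_pD_p+O(\delta^2)\ge c_0T+\frac Q4-O(\delta^2)\ge\frac{c_0\delta}2=2\xi_*$$

for small $\delta$. Since all $u_j$ are positive, (9) gives $z_1>H+1$ and $z_j>z_{j-1}-\Lambda$. Hence $z_L>\Lambda$.

*Step 2: $z_L\le\frac32$.* Call link $j\ge2$ *intact* if $z_j,\zeta_j,u_j,\nu_j$ lie between $\frac23$ and $\frac32$ times their starting values. We claim that the links $j\ge k+2$ are intact after $k$ steps.

Suppose the claim holds up to $k$, and consider the next step, with $J=k+2$. The products in intact links are at least $\frac{16}9>w(x_0)$. So $\alpha|g-1|\le\rho$ there.

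The relative changes of $u_J$ and $\nu_J$ both exceed $-1$, by strict feasibility, and their sum is at most $\rho$. Hence $|\alpha\Delta\nu_J|\le2\nu_J\le12/\Lambda$. Lemma 4.1 gives

$$|\alpha\Delta z_j|\le B_j:=7\rho+\frac{24}\Lambda\,2^{J-j}\qquad(j\ge J).$$

For $j>J$, the relative changes of $z_j$ and $u_j$ are therefore at most $\frac32B_j$ in absolute value. Those of $\zeta_j$ and $\nu_j$ are at most $2B_j$.

The index $J$ increases by one in each step. So, for a fixed link $j>J$, these bounds add up over the steps so far to at most $14\delta+48/\Lambda\le\frac14$. This link is still intact, which proves the claim.

After at most $L-2$ steps, link $L$ is therefore intact. This contradicts Step 1. ∎

### 4.3. The run of the algorithm with $\chi$

In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the other constants fixed. The exception is $O(\eta n)$, whose constant does not depend on $\eta$.

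By (2), for small $\eta$ the starting point satisfies $\Phi_\chi(v^0)\le W+O(\eta n)\le n$. After the first update of $\mu$,

$$\Phi_\chi(v)\ge\bigl(\sqrt{W/(1-\theta)}-1\bigr)^2>n.$$

So the first inner iteration uses $g=g_*$.

Assign the interval $I'$ to the probes and $I$ to all other variables. We call an iterate *regular* if the following conditions hold.

- (R1) For every variable, $w/\mu$ is at least the left endpoint of its interval.
- (R2) $w(x_i)\le\max I'$ for all $i$, $w(z_j)\le4$ for all $j$, and $w(u_j)\le4$ for $j\ge2$.
- (R3) $z_j\le2$ for all $j$, and $\nu_j\le8/\Lambda$ for $j\ge2$.
- (R4) $\nu_1\le H^{-1/4}$, $p\le1$, $q\le1$, $s(\bar q)\le W/10$ and $\xi\le\xi_*/2$.

The first inner iteration starts at a regular iterate, and updates of $\mu$ preserve regularity. By (R1), $|g-1|\le G$ at all products.

A variable is *flat* in a step if its relative increment, or that of its slack, is at most $\delta_1$ in absolute value. Both increments are then at least $-1-\delta_1$. Their product is at most $\delta_1(G+\delta_1)\le\kappa/2$ in absolute value. So Lemma 3.5 applies to $w/\mu$.

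**Lemma 4.3.** At a regular iterate, for large $n$:

(i) $f=o(n)$, $\Delta f=o(n)$ and $u_1\ge H/3$. All relative increments are $O(1)$, so $\alpha\ge\alpha_0$ for a constant $\alpha_0>0$.

(ii) All variables other than $q,\bar q,u_1$ are flat, and their conditions in (R1)–(R3) hold again after the step.

(iii) $|P|\le B$ and $|\Delta P|\le B$, where $B\ge1$ does not depend on $M,\delta,\eta,n$. After the step, $|P|\le B$ still holds provided $p\le1$.

*Proof.* By (R4), $f=O(H^{3/4})=o(n)$. Relations (9) and (10) then give $u_1\ge H/3$, $3\le\zeta_j\le5$, and $|u_j-\Lambda|\le2$ for $j\ge2$. They also give $0.89W\le s(q)\le1.01W$ and $x_i\le2\max I'/\omega_0$.

By (3), (10) and (11), $\Delta\xi=O(1+|\Delta f|/n)=O(1+|\Delta\nu_1|)$. Lemma 4.1 with $J=1$ gives $\Delta z_1=O(1+|\Delta\nu_1|)$. Thus $\Delta u_1/u_1=O(1+|\Delta\nu_1|)$, and

$$\Delta\nu_1=\nu_1\bigl(g(w(u_1))-1-\Delta u_1/u_1\bigr)=O(H^{-1/4})\,(1+|\Delta\nu_1|).$$

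It follows that $\Delta\nu_1=O(H^{-1/4})$ and $\Delta f=o(n)$. Hence the slacks of the probes and of $p$ have relative increments $o(1)$. The padding slacks do not move.

Lemma 4.1 now gives $|\Delta z_j|\le8G$. For $j\ge2$, we get $|\Delta u_j|/u_j\le16G/(\Lambda-2)\le\delta_1$ and $|\Delta\nu_j|\le16G/\Lambda$. Therefore $|\Delta\zeta_j|/\zeta_j\le11G/\Lambda+o(1)\le\delta_1$ for all $j$. Together with (11), this proves (i) and the flatness in (ii).

Lemma 3.5 preserves (R1) and (R2) for the flat variables. Then (R3) follows from $z_j=w(z_j)/\zeta_j$ and $\nu_j=w(u_j)/u_j$.

Finally, the bound on $x_i$ persists after the step, and $|\Delta x_i|\le2Gx_i$, $|\Delta p|\le2Gp$. This gives (iii). ∎

Put $\gamma_1=(1-\beta)/(10-\beta)$ and $\lambda_1=(1-\gamma_1)/(1+\gamma_1/10)$. Then $\lambda_1>\lambda_0$. We now fix

$$M\ge\max\{100B/\delta_1,\ 40B/(\lambda_1-\lambda_0)\}.$$

Since $Z\ge1-\lambda_0-q$, we have the implication

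$$q\le\tfrac1{20}\ \text{ and }\ |P|\le B\quad\Longrightarrow\quad\xi\le B-M/20<0.\tag{13}$$

**Lemma 4.4.** Fix $k_0$. For large $n$, the first $k_0$ inner iterations produce regular iterates with $\nu_1=O(H^{-1/2})$. Each of them multiplies $p$, $q$ and $s(\bar q)$ by at most $1-\alpha_0/2$. The first direction has $\alpha_{\max}=\frac{101}{110}+o(1)$, and every step along it with $0.82\le\alpha<\alpha_{\max}$ halves the gap.

*Proof.* We use induction on the number of steps. A step divides each product by at most $100$. So the products of $p,q,\bar q,u_1$ tend to infinity with $n$. They satisfy (R1), and $g=o(1)$ at them. By Lemma 4.3(i), $\nu_1$ grows by a bounded factor per step.

Put $\gamma=s(\bar q)/s(q)\le\frac1{10}+o(1)$ and $\varrho=q/\bar q\le\frac1{10}$. By (3) and (11),

$$\frac{\Delta p}p=-1+o(1),\qquad\frac{\Delta q}q=-\lambda+o(1),\qquad\frac{\Delta s(\bar q)}{s(\bar q)}=-1-\lambda\varrho+o(1),$$

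where $\lambda=(1-\gamma)/(1+\gamma\varrho)$ lies in $[\lambda_0-o(1),1]$. This proves the stated decrease, and shows that $q\ge p-o(1)$. For regularity it remains to bound $\xi$.

In the first step, $\lambda=\lambda_0$, so $\Delta Z=o(1)$. The definition of $a_*$ gives $\Delta P=o(1)$. Hence $\xi=o(1)$ after this step, and $\Delta u_1/u_1=o(1)$. The most negative relative increment is that of $s(\bar q)$, namely $-\frac{110}{101}+o(1)$. This gives $\alpha_{\max}$, and shows that the step multiplies $s(\bar q)$ by $1-\beta$.

In the later steps we therefore have $\gamma\le\gamma_1+o(1)$, and

$$\Delta Z=-\lambda_0p+\lambda q+o(1)\ge(\lambda_1-\lambda_0)q-o(1).$$

If $q\ge\frac1{20}$, then $\Delta\xi\le B-2B+o(1)<0$. If $q<\frac1{20}$, then (13) applies to the next iterate. So $\xi\le o(1)$ throughout.

Finally, the initial gap is $n+2W+O(\eta n)$. In the sum in (4) for the first step, $q$ and $\bar q$ contribute $(2-o(1))W$. The probes contribute at least $-O(\eta n)$, and all other terms are nonnegative. Since $W\ge0.9n$ and $0.82\cdot\frac{1.8}{2.8}>\frac12$, the gap is halved when $\eta$ is small. ∎

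**Theorem 4.5.** The algorithm terminates after $O(\log\frac n\epsilon)$ inner iterations.

*Proof.* Let $\iota>0$ be a small constant. Call a regular iterate *late* if

$$w(p)\le2\iota\eta^2n,\qquad w(q)\le2\iota W,\qquad w(\bar q)\le2\iota W,\qquad w(u_1)\le H^{2/3}.$$

Choose $k_0$ with $(1-\alpha_0/2)^{k_0}\le\iota$. By Lemma 4.4, and since $u_1=O(H)$, the iterate after $k_0$ steps is late, unless the algorithm has already stopped.

At a late iterate, $p,q\le3\iota$ and $s(\bar q)\le\iota W/5$. By (11), $|\Delta q|\le2Gq$. So the relative increments of $\bar q$ and $s(q)$ are $O(\iota)+o(1)$, and $q$ and $\bar q$ are flat for small $\iota$.

Moreover, $|\Delta\xi|\le B+12GM\iota\le2B$ for small $\iota$. By (9) and (13),

$$\frac{|\Delta u_1|}{u_1}\le\frac{2B}{M/20-B}+o(1)\le\delta_1.$$

Thus all variables are flat, and $\alpha\ge\beta/2$.

By Lemma 3.5, (R1) and the four bounds that define lateness persist. The quantities $s(p)$, $s(q)$, $\bar q$ and $u_1$ change by at most $5\%$ in the step. Dividing the four bounds by them gives $p,q\le3\iota$, $s(\bar q)\le W/10$ and $\nu_1\le H^{-1/4}$. With (13), this gives (R4). So all later iterates are late.

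Let $\Omega$ be the maximum, over all variables, of $w$ divided by the right endpoint of the interval of that variable. If $\Omega\le\mu$, then for small $\eta$

$$\Phi_\chi(v)\le n\max_{\omega\in I}\chi(\sqrt\omega)+(r+1)N\max_{\omega\in I'}\chi(\sqrt\omega)\le n.$$

So an inner iteration at a late iterate requires $\Omega>\mu\ge(1-\theta)\epsilon/n$. By Lemma 3.5, it multiplies $\Omega$ by at most $1-\beta\kappa/4$. Updates of $\mu$ do not change $\Omega$, and $\Omega\le2n$ at a late iterate. The total number of inner iterations is therefore at most

$$k_0+1+\frac4{\beta\kappa}\log\frac{2n^2}{(1-\theta)\epsilon}.\qquad∎$$

### 4.4. Iteration complexity

Lemma 3.1, Theorem 4.2, Lemma 4.4 and Theorem 4.5 together give our main result.

**Theorem 4.6.** Let $\chi$ be a KF and $\mathcal S$ a nonempty family of KFs.

(i) Suppose $\chi$ is redundant over $\mathcal S$. Then, on every problem, the result of any $k$ $\chi$-steps is approximated arbitrarily well by $k$ $\mathcal S$-steps.

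(ii) Suppose it is not. Let $\theta\in(0,1)$, and let $\beta$ be stable for $\chi$. There are constants $C_1,C_2>0$ such that, for every sufficiently large $n$, some LO problem with $n$ variables has a strictly feasible starting point with $\Phi_\chi(v^0)\le n$ and the following properties.

- One $\chi$-step halves the duality gap. If $\beta=0.9$, the first inner iteration does so.
- For every $\epsilon\in(0,1]$, the algorithm terminates within $C_1\log\frac n\epsilon$ inner iterations.
- No sequence of fewer than $C_2\sqrt n$ $\mathcal S$-steps halves the duality gap.

**Remark 4.7.** If the points $t_i$ in the proof of Lemma 3.2 are at least $4$, then all starting products are at least $1$. By (2), the starting point then satisfies $\Phi_\varphi(v^0)\le n$ for *every* KF $\varphi$.

**Remark 4.8.** Theorem 4.2 uses only (5) and (6), which pass to pointwise limits. Affine-scaling steps, for which $g=0$, may therefore be counted among the $\mathcal S$-steps. When $\psi_c\in\mathcal S$, the lower bound thus covers short-step, long-step and predictor-corrector methods such as [9].

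## 5. Comparison of kernel functions

For a KF with positive force, put $E(t)=1-tF'(t)/F(t)\ge1$. For $K\ge1$, let $\mathcal P_K$ be the family of those KFs for which

$$E(t')\le K\,E(t)\qquad\text{whenever } t'\ge t.$$

Table 1 lists members of this family. The functions $\psi_c,\psi_1,\dots,\psi_4$ are the five competitors in [6, Table 1]. We normalize $\psi_4$ by rescaling the function and its argument, which affects only $\alpha$ and $\mu$.

**Table 1.** KFs in $\mathcal P_K$.

| KF | Force $F(t)$ | $E(t)$ |
|---|---|---|
| power KF $\varphi_k$, $k\ge0$, with $\varphi_1=\psi_c$ [2] | $t^{-k}$ | $1+k$ |
| self-regular $\Upsilon_{1,k}$, $k>1$ [11] | $(t^{-k}+k-1)/k$ | $1+\frac k{1+(k-1)t^k}$ |
| $\psi_1$, $k>0$ | $t^{-2}e^{k(1/t-1)}$ | $3+k/t$ |
| $\psi_2$, $k>0$ | $e^{k(1/t-1)}$ | $1+k/t$ |
| $\psi_3$, with $\gamma=\frac{\pi(1-t)}{4t+2}$ | $\frac1t+\frac{3\pi\tan\gamma\sec^2\gamma}{2(4t+2)^2}$ | bounded |
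| $\psi_4$, before rescaling | a multiple of $\frac1t+\frac{2\coth t}{\sinh^2t}$ | bounded |
| trigonometric [3], $k\ge2$, with $\gamma=\frac\pi{2t+2}$ | $\frac{2\tan^{k-1}\gamma\,\sec^2\gamma}{(t+1)^2}$ | $\Theta(k)$, uniformly in $t$ |

The first four rows lie in $\mathcal P_1$.

For $\psi_3$, differentiation gives $-F'\ge t^{-2}$ for $t\le1$, and $-F'\ge t^{-2}-3\pi(2t+1)^{-3}>0$ for $t>1$. Since $F\to0$ at infinity, $F$ is positive. For both $\psi_3$ and $\psi_4$, the function $E$ is continuous, with limits $4$ at $0$ and $2$ at infinity.

In the last row, $-t(\log\tan\gamma)'$ is positive and continuous, with limit $1$ at both ends. The factor $\sec^2\gamma/(t+1)^2$ adds a bounded nonnegative term to $E$.

Hence a single $\mathcal P_K$ contains the whole table, for all values of $k$.

**Lemma 5.1.**

(i) For all $k>0$, the KFs $\psi_1$ and $\psi_2$ are redundant over $\{\varphi_0,\varphi_1,\varphi_2,\dots\}$.

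(ii) For every $K$, the KF $\psi$ is not redundant over $\mathcal P_K$.

(iii) The KF $\psi_c$ is not redundant over $\{\psi\}$.

*Proof.* (i) We have $e^{k(1/t-1)}=\sum_{j\ge0}e^{-k}\frac{k^j}{j!}\,t^{-j}$, and the weights sum to $1$.

(ii) Let $g_*=g_{\psi,1-\theta}$, $a=g_*(16)/(3g_*(4))<\frac13$ and $d=K\log(1/a)$. We claim that every $g\in\mathcal G(\mathcal P_K)$ satisfies

$$a\,g(4)-g(16)+t^d\,g(t)\ge0\qquad\text{for all } t>16.\tag{14}$$

By linearity, we may take $g=g_{\varphi,\mu}$. The claim is clear if $g(16)\le a\,g(4)$.

Otherwise, by the mean value theorem, the quantity $-wg'(w)/g(w)=E(\sqrt{w/\mu})/2$ is at most $\log(1/a)$ at some point of $[4,16]$. It is then at most $d$ on $[16,\infty)$. So $g(t)\ge t^{-d}g(16)$, which proves (14).

For $g_*$, the left side of (14) equals $-\frac23g_*(16)+t^dg_*(t)$. This is negative for large $t$, because $F_\psi$ decays exponentially by (8).

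(iii) By (8), $w^{3/2}g_{\psi,\mu}(w)$ is decreasing. Hence $g(4)-8g(16)\ge0$ on $\mathcal G(\{\psi\})$. For $g_{\psi_c,\mu}(w)=\mu/w$, this expression equals $-\mu/4$. ∎

Thus $\psi_1$ and $\psi_2$ never save an iteration over mixtures of power KFs. For $\psi$, we combine Theorem 4.6 with Lemma 3.4(ii) and Remark 4.7.

**Corollary 5.2.** Let $\theta\in(0,1)$, $K\ge1$ and $\beta=0.9$. For all large $n$, there are two LO problems with $n$ variables, whose starting points satisfy $\Phi_\varphi(v^0)\le n$ for every KF $\varphi$, with the following properties.

(i) On the first, the algorithm with $\psi$ halves the gap in its first inner iteration and terminates in $O(\log\frac n\epsilon)$ inner iterations. Halving the gap takes $\Omega(\sqrt n)$ $\mathcal P_K$-steps.

(ii) On the second, the algorithm with $\psi_c$ halves the gap in its first inner iteration and terminates in $O(\log\frac n\epsilon)$ inner iterations. Halving the gap takes $\Omega(\sqrt n)$ $\{\psi\}$-steps.

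Both lower bounds are optimal up to logarithmic factors. Indeed, the gap is halved after $O(1)$ updates of $\mu$. With the default step size, one update costs $O(\sqrt n\log n)$ iterations for $\varphi_k$ with $k=\log n$ [2], and $O(\sqrt n\log^2n)$ for $\psi$ [6, Lemma 4.7]. In particular, no choice of step sizes or barrier parameters can improve the bound of [6] for halving the gap by more than a factor of order $\log^2n$.

## 6. Conclusions and remarks

For KFs of quadratic growth, one convexity condition decides whether a new barrier term can save iterations over a given family. If it can save any, it saves a factor of order $\sqrt n$ on some problems. The exponential-hyperbolic KF passes this test against all of Table 1 at once. What matters is its behavior for large $t$, although its complexity bound in [6] is governed by its behavior near $0$.

The results are asymptotic. Their constants depend on $\chi$, $\mathcal S$, $\theta$ and $\beta$ and can be very large, so they do not explain the particular counts reported in [6]. Our starting points are admissible for the algorithm but are not on the central path.

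The lower bound concerns one halving of the gap and carries no factor $\log\frac1\epsilon$. It does not cover unequal primal and dual step sizes, combinations of directions with negative coefficients, or nonlinear recentering as in [7]. We leave open whether the separation can be obtained from a central starting point, and whether it can be repeated at every scale of $\mu$.
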